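\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{examp}{Example}

\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{On Multi-Server Delivery of Linear Combinations:\\ Which Sums Are Free?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low memory multi-server coded caching rests on one observation: while $L$ servers deliver $m$ messages to $m$ users, one more user can receive their sum at no cost in time. In this paper we determine which collections of sums are free in this sense. We consider a static random linear network over $\mathbb{F}_{p^s}$ with $s\to\infty$ and $2\le L\le m$, in which each user wants one nonzero combination of the messages and the combinations have rank $m$. For fixed coefficients in $\Fp$, we prove that the optimal delivery time tends to the cut-set value $m/L$ if and only if every nonempty set $S$ of users wants combinations of rank greater than $(1-1/L)|S|$. The converse covers non-linear codes and uses the polynomial Freiman--Ruzsa theorem. Thus the largest number of extra users that can be served for free is $\lfloor (m-1)/(L-1)\rfloor$. Zero-forcing serves at most $m/L$, while for random coefficients in $\mathbb{F}_{p^s}$ every fixed number of users is free. As an application, we find the optimal low memory delivery time of multi-server caching with shared caches, for distinct requests and as many files as users.
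\end{abstract}

\section{Introduction}

Coded caching \cite{MN} uses the caches of the users to turn distinct requests into multicasting opportunities, and \cite{SMK} combined it with the multiplexing gain of $L$ servers. For very small caches, Shariatpanahi and Khalaj \cite{SK} showed that the coded placement of \cite{CFL} can meet the cut-set bound with several servers. Their scheme is organized in a \emph{delivery table}. In each row, $m$ users receive one message each and a further user receives the sum of these messages. When $L$ divides $m$, zero-forcing completes the row in time $m/L$, which is the time needed for the $m$ messages alone. So the sum is free. It is natural to ask whether a second sum would be free too, and more generally which rows can be delivered in time $m/L$.

Delivering linear combinations over a single link is known as linear computation broadcast \cite{SJ}, \cite{YJ3}, \cite{YJ}. There the difficulty comes from side information, without which the cost is simply the rank of the demands. A multi-antenna version appears in \cite{TJ}, where precoders are designed under a mean-square-error criterion. The case in which groups of users want identical messages is the compound broadcast channel, for which a loss in degrees of freedom is known \cite{GJW}, \cite{MA}. In compute-and-forward there is no such loss \cite{NW}, but there the designer may choose the combinations. The arithmetic nature of the coefficients is known to matter in the interference channel, where Etkin and Ordentlich \cite{EO} used additive combinatorics to prove a loss at rational gains, and in distributed linear computation \cite{Sun}. To our knowledge, none of these works decides which prescribed combinations can be delivered with the full multiplexing gain.

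In this paper we answer the question for random linear networks over large extension fields, with $2\le L\le m$. For combinations over the prime field, such as XORs, Theorem~\ref{Th_Main} gives a necessary and sufficient condition which depends only on the ranks of subsets of the demands. The condition can fail even if every $L$ demands are independent, and then no code, linear or not, approaches $m/L$. Theorem~\ref{Th_Random} shows that this obstruction disappears for random coefficients from the large field, and Theorem~\ref{Th_ZF} shows that zero-forcing cannot give either result in general. Our schemes use the monomial construction of interference alignment \cite{CJ}, \cite{MGMK}, in the subfield form of \cite{KJ}, \cite{YJ}. Our converse combines the cube counting method of Gowers \cite{Gow} with the theorem of Gowers, Green, Manners and Tao \cite{GGMT1}, \cite{GGMT2}.

Section~\ref{Sec_Model} describes the model. Section~\ref{Sec_Free} proves the three theorems, and Section~\ref{Sec_Cache} applies them to shared caches. Section~\ref{Sec_Conc} concludes and lists what remains open.

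\section{System Model}\label{Sec_Model}

Fix a prime $p$ and let $q=p^s$. We use the \emph{Linear Network} of \cite{SMK}, with $L$ servers and $K$ users. If the servers send a block $\mb X\in\Fq^{L\times\tau}$ in $\tau$ network uses, user $k\in[K]$ receives
\begin{equation}
\mb y_k=\mb h_k\mb X ,
\end{equation}
where $\mb h_k$ is row $k$ of $\mb H\in\Fq^{K\times L}$. The matrix $\mb H$ is uniformly random, constant in time, and known to all nodes. As in \cite{YJ}, we let $s\to\infty$ with $p$ and the network dimensions fixed. ``With high probability'' (w.h.p.) and convergence in probability refer to this limit.

The servers know $m$ independent uniform messages $U_1,\dots,U_m$, which form the rows of $\mb U\in\Fq^{m\times n}$. User $k$ has no side information and wants $\mb f_k\mb U$, where $\mb f_k$ is row $k$ of a \emph{demand matrix} $\mb F\in\Fq^{K\times m}$ known to all nodes. We assume that $\mb F$ has rank $m$ and no zero row, and that
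\begin{equation}
2\le L\le m .
\end{equation}
A code consists of an arbitrary encoder $\mb U\mapsto\mb X$ and arbitrary decoders $\phi_k:\Fq^{\tau}\to\Fq^n$. Its \emph{Delivery Time} is $T=\tau/n$. We denote by $T^*$ the infimum of the delivery times achievable with vanishing error probability as $n\to\infty$. The demands together determine $\mb U$, and $\mb X$ has $L\tau$ symbols, which gives the cut-set bound
\begin{equation}\label{Eq_Cut}
T^*\ge m/L .
\end{equation}
When $T^*\to m/L$ in probability, we say that the $K-m$ \emph{extra users} are served for free.

For $S\subseteq[K]$, let $\mb F_S$ and $\mb H_S$ consist of the rows indexed by $S$, and let $\rk(S)$ be the rank of $\mb F_S$. A \emph{relation} on $S$ is a vector $(c_k)_{k\in S}$ with $\sum_k c_k\mb f_k=0$. The \emph{slack} of $S$ is
\begin{equation}\label{Eq_Slack}
\sigma(S)=L\rk(S)-(L-1)|S|=|S|-L\big(|S|-\rk(S)\big).
\end{equation}
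Finally, $\Omega$ is the algebraic closure of $\Fp$. A property of points of $\Omega^D$ is \emph{generic} if it holds outside the zero set of some nonzero polynomial.

\section{Delivery at the Cut-Set Time}\label{Sec_Free}

The first three subsections treat fixed demands over the prime field. The last one treats random demands, and compares both cases with zero-forcing.

\subsection{Problem Parameters: $\mb F$ Fixed over $\Fp$}

Two examples show what can happen with more than one sum.

\begin{examp}\label{Ex_1}
Let $L=2$, $m=3$ and $q=8$, and let five users want $A$, $B$, $C$, $A+B$ and $A+C$. If the rows of $\mb H$ are pairwise independent, a change of basis at the servers and a scaling at each user bring them to the form
\begin{equation}
\mb h_1=(1,0),\quad \mb h_2=(0,1),\quad \mb h_3=(a,b),\quad \mb h_4=\mb h_1+\mb h_2,\quad \mb h_5=\mb h_1+\mb h_3 .
\end{equation}
Suppose that $1,a,b$ are linearly independent over $\mathbb F_2$. Each user keeps only two of its three received bits, namely the class $[y_k]$ of its symbol in $\mathbb F_8/\mathbb F_2\cong\mathbb F_2^2$. The $\mathbb F_2$-linear map
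\begin{equation}
(x_1,x_2)\mapsto\big([x_1],[x_2],[ax_1+bx_2]\big)
\end{equation}
is a bijection on six bits. Indeed, on its kernel $x_1$, $x_2$ and $ax_1+bx_2$ all lie in $\mathbb F_2$, which forces $x_1=x_2=0$. Hence, for any two-bit pieces $A,B,C$, one network use realizes the following row.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
 & User 1 & User 2 & User 3 & User 4 & User 5\\ \hline
Received & $y_1$ & $y_2$ & $y_3$ & $y_1+y_2$ & $y_1+y_3$\\ \hline
Kept & $A$ & $B$ & $C$ & $A+B$ & $A+C$\\ \hline
\end{tabular}
\end{center}
This gives $T=3/2=m/L$, so both sums are free.
\end{examp}

\begin{examp}\label{Ex_2}
Add a sixth user who wants $B+C$, and let $q=2^s$. The rank is still $3$, and any two demands are still independent. However, the set of all six users has slack $2\cdot3-6=0$. By the next theorem, w.h.p.\ no code comes within a certain fixed distance of $3/2$.
\end{examp}

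\begin{thm}\label{Th_Main}
Let $2\le L\le m$, and fix $\mb F\in\Fp^{K\times m}$ of rank $m$ with no zero row.
\begin{enumerate}[(a)]
\item If
\begin{equation}\label{Eq_Cond}
(L-1)|S|<L\rk(S)\quad\text{for every nonempty }S\subseteq[K],
\end{equation}
then $T^*\to m/L$ in probability.
\item Otherwise $T^*\ge m/L+\delta$ w.h.p., where $\delta>0$ depends only on $p$, $K$ and $L$.
\end{enumerate}
\end{thm}

By \eqref{Eq_Slack}, the condition says that any $j\ge1$ independent relations must together involve more than $jL$ users. A row of the delivery table in \cite{SK} has a single relation, involving $m+1$ users, so it satisfies the condition for every $L\le m$.

\begin{cor}\label{Cor_Count}
For $2\le L\le m$ and fixed demands over $\Fp$, the largest number of extra users that can be served for free is $\lfloor (m-1)/(L-1)\rfloor$.
\end{cor}

\begin{proof}
The upper bound is the inequality $\sigma([K])\ge1$. To attain it, let user $i\le m$ want $U_i$, choose $\lfloor (m-1)/(L-1)\rfloor$ disjoint sets $I_j\subseteq\{2,\dots,m\}$ of size $L-1$, and let extra user $j$ want $U_1+\sum_{i\in I_j}U_i$. Call $I_j$ together with extra user $j$ a group. The relations have a basis with one member per group, supported on that group and user $1$. Suppose a nonempty $S$ contains exactly $g$ whole groups. If $1\in S$, then $|S|-\rk(S)=g$ and $|S|\ge gL+1$. If not, then $|S|-\rk(S)=\max(g-1,0)$ and $|S|\ge\max(gL,1)$. In both cases $\sigma(S)>0$.
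\end{proof}

Both parts of Theorem~\ref{Th_Main} depend on the linear space
\begin{equation}\label{Eq_V}
V_S(\mb H)=\Big\{\boldsymbol\alpha\in\Omega^S:\ \sum_{k\in S}c_k\alpha_k\mb h_k=0\ \text{ for every relation }\mb c\text{ on }S\Big\}.
\end{equation}
Equivalently, $\boldsymbol\alpha\in V_S(\mb H)$ if and only if $\diag(\boldsymbol\alpha)\mb H_S=\mb F_S\mb G$ for some matrix $\mb G$.

\begin{lem}\label{Lem_Dim}
Let $\mb F$ be a matrix over $\Omega$ with no zero row, and let $S\neq\emptyset$.
\begin{enumerate}[(a)]
\item If $\sigma(Z)>0$ for all nonempty $Z\subseteq S$, then for generic $\mb H$ the space $V_S(\mb H)$ contains a vector with no zero entry.
\item If $\sigma(Z)\ge0$ for all $Z\subsetneq S$, then $\dim V_S(\mb H)\le\max(\sigma(S),0)$ with probability at least $1-K/q$ for uniform $\mb H\in\Fq^{K\times L}$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $r=\rk(S)$. After deleting dependent columns we may assume that $\mb F_S$ has $r$ columns. Consider only matrices $\mb H_S$ with no zero row. Then $V_S(\mb H)$ is isomorphic to the space of $\mb G\in\Omega^{r\times L}$ with $\mb f_k\mb G\in\Omega\mb h_k$ for all $k\in S$. Each $k$ imposes $L-1$ linear equations, so $\dim V_S(\mb H)\ge\sigma(S)$.

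Fix $Z\subseteq S$, and consider all such pairs $(\mb G,\mb H_S)$ for which $\mb f_k\mb G=0$ exactly when $k\in Z$. Here $\mb G$ lies in a linear space of dimension $L(r-\rk(Z))$. Given $\mb G$, the row $\mb h_k$ has $L$ parameters if $k\in Z$, and one otherwise. So these pairs form a constructible set of dimension at most
\begin{equation}
L(r-\rk(Z))+L|Z|+|S|-|Z|=L|S|+\sigma(S)-\sigma(Z).
\end{equation}
By the theorem on the dimension of fibers, for generic $\mb H_S$ the vectors of $V_S(\mb H)$ with zero set exactly $Z$ form a set of dimension at most $\sigma(S)-\sigma(Z)$, which is empty if this number is negative.

In case (a), the sets with $Z\ne\emptyset$ have dimension less than $\dim V_S(\mb H)$, so they cannot cover $V_S(\mb H)$. In case (b), the sets with $Z\ne S$ cover all nonzero vectors, so the stated bound holds generically. Now $V_S(\mb H)$ is the kernel of a matrix with $|S|$ columns whose entries are linear in $\mb H$. The bound therefore holds wherever a suitable minor, which is a nonzero polynomial of degree at most $K$, does not vanish. The Schwartz--Zippel lemma completes the proof.
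\end{proof}

\subsection{The Achievable Scheme}

Suppose the transfer matrix were $\mb D\mb F\mb G$, with $\mb D$ diagonal and invertible. On input $\mb x$, user $k$ would learn $\mb f_k\mb G\mb x$, which is its own combination of the vector $\mb G\mb x$. One such network reaches only an $L$-dimensional space of message vectors, so we need several, with different matrices $\mb G$. We first show that the one static network can imitate many others.

Let $\mc P_\nu$ be the space of polynomials in $D$ variables with degree less than $\nu$ in each variable. A list of $\nu^D$ points is \emph{$\nu$-interpolating} if evaluation at these points is a bijection on $\mc P_\nu$. This means that a certain determinant is nonzero. A product grid is $\nu$-interpolating, hence so is a generic list. We regard a matrix with $D$ entries as a point.

\begin{lem}\label{Lem_Tile}
Fix $D$ and $\nu$, let $\mb z$ be uniform in $\Fq^D$, and put $t=\lfloor s/\nu^D\rfloor$. W.h.p.\ there are $\gamma_1,\dots,\gamma_t\in\Fq$ such that the map $(P_1,\dots,P_t)\mapsto\sum_r\gamma_rP_r(\mb z)$ is injective on $t$-tuples of polynomials in $\mc P_\nu$ with coefficients in $\Fp$.
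\end{lem}

\begin{proof}
Put $u=\nu^D$. The probability that some nonzero polynomial of this kind vanishes at $\mb z$ is at most $p^uD\nu/q\to0$. If none does, their values form an $\Fp$-subspace $E\subseteq\Fq$ of dimension $u$. For any subspace $E'$ of dimension at most $s-u$, at most $(p^u-1)p^{s-u}<q$ elements $\gamma$ map a nonzero element of $E$ into $E'$. So we can choose $\gamma_1,\dots,\gamma_t$ one at a time, keeping the sum of the spaces $\gamma_rE$ direct and each of dimension $u$.
\end{proof}

\begin{lem}\label{Lem_Emul}
Fix a field $\KK=\mathbb F_{p^g}$ and a $\nu$-interpolating list $\mb H_1,\dots,\mb H_u\in\KK^{K\times L}$, where $u=\nu^{KL}$. W.h.p., $g$ uses of the network $\mb H$ can simulate $t=\lfloor s/(\nu+1)^{KL}\rfloor$ uses of each of the networks $\mb H_1,\dots,\mb H_u$ over $\KK$.
\end{lem}

\begin{proof}
Apply Lemma~\ref{Lem_Tile} to $\mb z=\mb H$ and $\mc P_{\nu+1}$, with variables $\xi_{kl}$. Server $l$ sends $\sum_r\gamma_rP_{rl}(\mb H)$, where $P_{rl}\in\mc P_\nu$ has coefficients in $\Fp$. User $k$ receives $\sum_r\gamma_rQ_{rk}(\mb H)$, where
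\begin{equation}\label{Eq_Q}
Q_{rk}=\sum_{l=1}^L\xi_{kl}P_{rl}\in\mc P_{\nu+1},
\end{equation}
so it recovers every $Q_{rk}$. Using the network once for each element of a basis of $\KK$ over $\Fp$, we obtain the same for polynomials with coefficients in $\KK$. By interpolation, the servers can prescribe the vectors $\mb x_{ri}=(P_{rl}(\mb H_i))_{l}\in\KK^L$ arbitrarily for all $r\in[t]$ and $i\in[u]$. By \eqref{Eq_Q}, $Q_{rk}(\mb H_i)$ is entry $k$ of $\mb H_i\mb x_{ri}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th_Main}(a)]
Fix distinct $\theta_1,\dots,\theta_m\in\Omega$ and the row vectors $\mb v_j=(1,\theta_j,\dots,\theta_j^{L-1})$. A \emph{frame} is a list $(\mb D_j,\mb G_j)_{j\in[m]}$ of invertible diagonal $K\times K$ matrices and $m\times L$ matrices such that
\begin{equation}\label{Eq_Frame}
(\mb x_1,\dots,\mb x_m)\mapsto\mb W=\sum_{j=1}^m\mb G_j\mb x_j\mb v_j
\end{equation}
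is a bijection from $m$-tuples of column vectors of length $L$ to $m\times L$ matrices.

A generic list is a frame. To see that the determinant of \eqref{Eq_Frame} is not identically zero, let the columns of $\mb G_j$ be the unit vectors with indices $j,\dots,j+L-1$ modulo $m$. Since $L\le m$, each row of $\mb W$ is then a combination of $L$ distinct vectors $\mb v_j$, with coefficients that appear in no other row. These vectors are independent, so the map is a bijection.

A frame delivers $\mb F\mb W$, for any $\mb W$, with one use of each of the $m$ networks $\mb D_j\mb F\mb G_j$. The servers solve \eqref{Eq_Frame} and send $\mb x_j$ over network $j$. User $k$ learns $\mb f_k\mb G_j\mb x_j$ and computes
\begin{equation}
\sum_{j=1}^m(\mb f_k\mb G_j\mb x_j)\mb v_j=\mb f_k\mb W .
\end{equation}

Now fix $\nu$, put $u=\nu^{KL}$, and seek $u$ frames $(\mb D_{ij},\mb G_{ij})_{j\in[m]}$, $i\in[u]$, such that for each $j$ the list $(\mb D_{ij}\mb F\mb G_{ij})_{i\in[u]}$ is $\nu$-interpolating. By \eqref{Eq_Cond} and Lemma~\ref{Lem_Dim}(a), a generic $K\times L$ matrix has the form $\mb D\mb F\mb G$. Hence each interpolation determinant is a nonzero polynomial in the entries of the $\mb D_{ij}$ and $\mb G_{ij}$. All our requirements thus ask that finitely many nonzero polynomials do not vanish, and they can be met together over $\Omega$. The chosen entries and the $\theta_j$ lie in a finite field $\KK=\mathbb F_{p^g}$ which does not depend on $s$.

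Apply Lemma~\ref{Lem_Emul} for each $j$. In $mg$ network uses we can run each of the $u$ frames $t$ times. Since $\mb F$ is over $\Fp$, the demands act on each $p$-ary digit separately, so the message digits may be regrouped into symbols of $\KK$. Each run delivers $Lg$ digits of every demand without error, and a symbol of $\Fq$ has $s$ digits. Therefore, w.h.p.,
\begin{equation}\label{Eq_Time}
T^*\le\frac{mg\,s}{tuLg}\ \longrightarrow\ \frac mL\Big(1+\frac1\nu\Big)^{KL}\qquad(s\to\infty).
\end{equation}
As $\nu$ is arbitrary, this and \eqref{Eq_Cut} prove the claim.
\end{proof}

\subsection{The Converse}

If $T$ is close to $m/L$, the codewords form a fairly dense subset of all transmit blocks, and on this subset the decoder outputs satisfy every relation. We show that when $V_S(\mb H)=0$, this forces the outputs to be constant on a large set. The densities involved are exponentially small in $n$, so we can afford only polynomial losses. These are provided by the following known result.

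\begin{fact}\label{Fact_PFR}
For every prime $p$ there is $C_0\geq 1$ with the following property. Let $\mc G$ be a nonempty subset of a finite $\Fp$-vector space with at least $\rho|\mc G|^3$ solutions of $a_1+a_2=a_3+a_4$, where $0<\rho\le1$. Then some coset of a subspace of size at most $|\mc G|$ contains at least $(\rho/2)^{C_0}|\mc G|$ elements of $\mc G$.
\end{fact}

Indeed, the Balog--Szemer\'edi--Gowers theorem \cite[Sec.~2.5]{TV} gives $\mc G'\subseteq\mc G$ with $|\mc G'|\ge|\mc G|/R$ and $|\mc G'+\mc G'|\le R|\mc G'|$, where $R=(2/\rho)^{O(1)}$. The polynomial Freiman--Ruzsa theorem (\cite{GGMT1} for $p=2$, \cite{GGMT2} for all $p$) states that such a set is covered by $(2R)^{O_p(1)}$ cosets of a subspace of size at most $|\mc G'|$.

Let $\mc X=\Fq^{L\times\tau}$, whose elements we now write as $x$, and let $\mc N_k=\{x\in\mc X:\mb h_kx=0\}$. Let $\Gamma$ be a finite $\Fp$-vector space. A map $\Phi=(\Phi_k)_{k\in S}:\mc X\to\Gamma^S$ and a set $\mc B\subseteq\mc X$ form an \emph{admissible pair} if each $\Phi_k(x)$ depends only on $\mb h_kx$, and
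\begin{equation}\label{Eq_Adm}
\sum_{k\in S}c_k\Phi_k(x)=0\quad\text{for all }x\in\mc B\text{ and all relations }\mb c\in\Fp^S .
\end{equation}
The density of a subset of $\mc X$ is its size divided by $|\mc X|$.

\begin{lem}\label{Lem_Rigid}
Let $\mb F$ be over $\Fp$. Suppose that $|S|\ge2$, the rows of $\mb H_S$ are pairwise independent, and $V_S(\mb H)=0$. If $(\Phi,\mc B)$ is admissible and $\mc B$ has density $\beta>0$, then $\Phi$ is constant on a subset of $\mc B$ of density at least $(\beta/2)^{C_2}$. The constant $C_2\ge2$ depends only on $p$ and $|S|$.
\end{lem}

\begin{proof}
Put $\kappa=|S|$ and $\partial_v\Phi(x)=\Phi(x+v)-\Phi(x)$. For independent uniform $x,v_1,\dots,v_i\in\mc X$, define
\begin{equation}
\rho_i=\Pr\Big[x+\sum_{j\in J}v_j\in\mc B\ \text{ for all }J\subseteq[i],\ \text{ and }\ \partial_{v_1}\cdots\partial_{v_i}\Phi(x)=0\Big].
\end{equation}
Note that $\rho_1$ is the sum of the squared densities of the level sets of $\Phi$ in $\mc B$. It is therefore at most the largest of these densities, and it suffices to bound $\rho_1$ from below. We first bound $\rho_d$ for a large $d$, and then lower $d$ one step at a time.

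\emph{Step 1: for $d=\kappa(\kappa-1)$ we have $\rho_d\ge\beta^{(\kappa+1)2^d}$.}
Every $k\in S$ occurs in some relation, since otherwise the $k$th unit vector would lie in $V_S(\mb H)$. So there are $c_{kj}\in\Fp$ with $\Phi_k=\sum_{j\ne k}c_{kj}\Phi_j$ on $\mc B$. In the group $\mc Y=\mc X\times\prod_{k\in S}\mc N_k$, consider
\begin{equation}
\mc C=\big\{(x,(z_k)_k):\ x\in\mc B\text{ and }x+z_k\in\mc B\text{ for all }k\in S\big\}.
\end{equation}
Let $\pi_k(x)$ be the fraction of the coset $x+\mc N_k$ that lies in $\mc B$. The average of $\log\pi_k$ over $\mc B$ equals $\beta^{-1}\mathbb E_{x\in\mc X}[\pi_k\log\pi_k]$, which is at least $\log\beta$ by convexity. By Jensen's inequality, the average of $\prod_k\pi_k$ over $\mc B$ is at least $\beta^\kappa$. So $\mc C$ has density at least $\beta^{\kappa+1}$ in $\mc Y$. On $\mc C$ we have
\begin{equation}\label{Eq_Split}
\Phi_k(x)=\Phi_k(x+z_k)=\sum_{j\ne k}c_{kj}\Phi_j(x+z_k).
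\end{equation}

The term $\Phi_j(x+z_k)$, viewed as a function on $\mc Y$, is invariant under the subgroup defined by $\mb h_j(x+z_k)=0$. List these subgroups, one for each ordered pair $k\ne j$, as $\mc Y_1,\dots,\mc Y_d$. Each of them projects onto $\mc X$, because independence of $\mb h_j$ and $\mb h_k$ implies that $\mb h_j$ maps $\mc N_k$ onto $\Fq^\tau$.

Choose $y\in\mc Y$ and $w_i\in\mc Y_i$ uniformly and independently. For any $\mc C'\subseteq\mc Y$, the expected density of $\mc C'\cap(\mc C'-w_i)$ is the mean square of the densities of $\mc C'$ in the cosets of $\mc Y_i$. This is at least the squared density of $\mc C'$. Applying this $d$ times, with Jensen's inequality, shows that all points $y+\sum_{i\in J}w_i$, $J\subseteq[d]$, lie in $\mc C$ with probability at least $\beta^{(\kappa+1)2^d}$.

When they do, \eqref{Eq_Split} holds at all these points, and each term on its right side is annihilated by one of the commuting operators $\partial_{w_i}$. Hence $\partial_{v_1}\cdots\partial_{v_d}\Phi(x)=0$, where $x,v_1,\dots,v_d$ are the projections of $y,w_1,\dots,w_d$ to $\mc X$. These projections are independent and uniform, and the cube they span lies in $\mc B$. This proves Step 1.

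\emph{Step 2: every admissible pair satisfies $\rho_1\ge(\rho_2/2)^{C_1}$, where $C_1\ge1$ depends only on $p$ and $\kappa$.}
Assume $\rho_2>0$. The graph $\mc G=\{(x,\Phi(x)):x\in\mc B\}$ has exactly $\rho_2|\mc X|^3\ge\rho_2|\mc G|^3$ solutions of $a_1+a_2=a_3+a_4$. This number is at most $|\mc G|^3$, so $|\mc G|\ge\rho_2|\mc X|$. By Fact~\ref{Fact_PFR}, there is $\mc A\subseteq\mc B$ of density
\begin{equation}
\eta\ge(\rho_2/2)^{C_0+1}
\end{equation}
whose graph lies in a coset of an $\Fp$-subspace $\mc H$ with $|\mc H|\le|\mc X|$. The projection of $\mc H$ to $\mc X$ has at least $\eta|\mc X|$ elements, so its kernel has at most $1/\eta$ elements. Choose an $\Fp$-linear map $\Theta=(\Theta_k)_k:\mc X\to\Gamma^S$ such that $(x,\Theta(x))\in\mc H$ for all $x$ in this projection. Then $\Phi-\Theta$ takes at most $1/\eta$ values on $\mc A$. So it is constant on some $\mc A'\subseteq\mc A$ of density at least $\eta^2$. Write $\eta^2=p^{-e}$.

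If a linear map is constant on a fraction at least $p^{-e}$ of a coset of a subspace, then its rank on that subspace is at most $e$. We use this twice. First, $\mc A'$ occupies at least such a fraction of some coset of $\mc N_k$, and $\Phi_k$ is constant on that coset. Thus $\dim\Theta_k(\mc N_k)\le e$. Second, by \eqref{Eq_Adm}, the map $\sum_kc_k\Theta_k$ is constant on $\mc A'$ for every relation $\mb c\in\Fp^S$, so its image has dimension at most $e$. Let $\Gamma_0\subseteq\Gamma$ be the sum of the spaces $\Theta_k(\mc N_k)$ and of these images, with $\mb c$ ranging over a basis of the relations. Then $\dim\Gamma_0\le2\kappa e$.

We claim that every $\Theta_k$ maps into $\Gamma_0$. Let $\lambda:\Gamma\to\Fp$ be linear and zero on $\Gamma_0$. Since $\lambda\Theta_k$ vanishes on $\mc N_k$, there is a column $\mb a_k\in\Fq^\tau$ with
\begin{equation}
\lambda\Theta_k(x)=\Tr(\mb h_kx\,\mb a_k),
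\end{equation}
where $\Tr$ is the trace from $\Fq$ to $\Fp$. For a relation $\mb c\in\Fp^S$, the coefficients $c_k$ can be moved inside the trace, and we get $\Tr(\sum_kc_k\mb h_kx\,\mb a_k)=0$ for all $x$. The trace form is nondegenerate, so $\sum_kc_ka_{ki}\mb h_k=0$ for every time index $i$. As $\mb F$ is over $\Fp$, the relations over $\Fp$ span all relations. Hence $(a_{ki})_k\in V_S(\mb H)=0$. Thus $\lambda\Theta_k=0$ for every such $\lambda$, which proves the claim.

It follows that $\Theta$ takes at most $p^{2\kappa^2e}$ values. So $\Phi$ is constant on a subset of $\mc A'$ of density at least $p^{-(2\kappa^2+1)e}$, and $\rho_1\ge\eta^{4(2\kappa^2+1)}$. This proves Step 2.

\emph{Step 3: for every $i\ge1$ we have $\rho_i\ge(\rho_{i+1}/2)^{C_1}$.}
Fix $v_1,\dots,v_{i-1}$. The map $\partial_{v_1}\cdots\partial_{v_{i-1}}\Phi$ and the set
\begin{equation}
\Big\{x:\ x+\sum_{j\in J}v_j\in\mc B\ \text{ for all }J\subseteq[i-1]\Big\}
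\end{equation}
again form an admissible pair. Averaging the quantities $\rho_1$ and $\rho_2$ of this pair over $v_1,\dots,v_{i-1}$ gives $\rho_i$ and $\rho_{i+1}$ of the original pair. So Step 3 follows from Step 2 and Jensen's inequality.

Starting from Step 1 and using Step 3 a total of $d-1$ times gives $\rho_1\ge(\beta/2)^{C_2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th_Main}(b)]
Let $S$ be a minimal nonempty set with $\sigma(S)\le0$. A single user has slack $1$, so $|S|\ge2$. By Lemma~\ref{Lem_Dim}(b), $V_S(\mb H)=0$ w.h.p. Since $L\ge2$, the rows of $\mb H$ are pairwise independent w.h.p. Fix any $\mb H$ with both properties.

Take a code with error probability at most $1/2$, and put $\Delta=L\tau-mn$. Let $\mc B$ be the set of codewords of those $\mb U$ for which all users decode correctly. Since $\mb F$ has rank $m$, these codewords are distinct, so $\mc B$ has density at least $q^{-\Delta}/2$. With $\Gamma=\Fq^n$ and $\Phi_k(x)=\phi_k(\mb h_kx)$, the pair $(\Phi,\mc B)$ is admissible. On a level set of $\Phi$ in $\mc B$, a nonzero combination of the messages is fixed. So a level set has at most $q^{(m-1)n}$ elements, that is, density at most $q^{-n-\Delta}$. Lemma~\ref{Lem_Rigid} gives
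\begin{equation}
q^{-n-\Delta}\ge\big(q^{-\Delta}/4\big)^{C_2},\qquad\text{so}\qquad (C_2-1)\Delta\ge n-C_2\log_q4 .
\end{equation}
Letting $n\to\infty$ yields $T^*\ge m/L+1/(LC_2)$. Taking the largest $C_2$ over $2\le|S|\le K$ gives a $\delta$ that depends only on $p$, $K$ and $L$.
\end{proof}

\subsection{Problem Parameters: $\mb F$ Random over $\Fq$}

The converse relied on the coefficients of the relations lying in $\Fp$. Some assumption of this kind is necessary, as the next theorem shows. Note that a random $\mb F$ has rank $m$ and no zero row w.h.p.

\begin{thm}\label{Th_Random}
Fix $2\le L\le m\le K$, and let $\mb F$ be uniform in $\Fq^{K\times m}$ and independent of $\mb H$. Then $T^*\to m/L$ in probability.
\end{thm}

\begin{proof}
We treat the demands as we treated the network. Fix $\nu$, and put $u=\nu^{KL}$ and $u'=(\nu+1)^{Km}$. Choose a $u\times u'$ array in which each cell holds its own $K\times m$ matrix $\mb F'$ and its own frame $(\mb D_j,\mb G_j)_{j\in[m]}$, subject to two conditions:
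\begin{enumerate}[(i)]
\item in each row, the $u'$ matrices $\mb F'$ are $(\nu+1)$-interpolating;
\item in each column, and for each $j$, the $u$ matrices $\mb D_j\mb F'\mb G_j$ are $\nu$-interpolating.
\end{enumerate}
Since $m\ge L$, the map $(\mb D,\mb F',\mb G)\mapsto\mb D\mb F'\mb G$ is onto. So all conditions are generic, and they can be met over a finite field $\KK=\mathbb F_{p^g}$ that does not depend on $s$.

Apply Lemma~\ref{Lem_Tile} to $\mb z=\mb F$ and $\mc P_\nu$, with variables $\zeta_{ki}$ and $t'=\lfloor s/\nu^{Km}\rfloor$. Each symbol of message $i$ can be written as
\begin{equation}
\sum_{r=1}^{t'}\gamma_rP_{ri}(\mb F)+R_i,
\end{equation}
where $P_{ri}\in\mc P_\nu$ has coefficients in $\Fp$ and $R_i$ lies in a fixed $\Fp$-subspace of dimension less than $\nu^{Km}$. W.h.p.\ the first server reaches every user, and it broadcasts the digits of all the $R_i$. This adds $O(1/s)$ to the delivery time. User $k$ then needs only the polynomials $\sum_i\zeta_{ki}P_{ri}\in\mc P_{\nu+1}$.

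Take $g$ symbols of each message at a time, and use a basis of $\KK$ to merge their polynomials into polynomials $P_{ri}$ over $\KK$. By (i), the polynomial $\sum_i\zeta_{ki}P_{ri}$ is determined by its values at the matrices $\mb F'$ of any one row of the array. Its value at $\mb F'$ is entry $k$ of $\mb F'\mb w$, where $\mb w=(P_{ri}(\mb F'))_i\in\KK^m$ is known to the servers. So $g$ symbols give rise to $t'u'\le s(1+1/\nu)^{Km}$ tasks, each of delivering some $\mb F'\mb w$.

We use all rows of the array equally often, so that every cell gets the same number of tasks. By (ii), each column can be served as in the proof of Theorem~\ref{Th_Main}(a), which completes $tuL$ tasks in $mg$ network uses. Hence, w.h.p.,
\begin{equation}
T^*\le\frac{t'u'}{g}\cdot\frac{mg}{tuL}+O(1/s)\le\frac mL\Big(1+\frac1\nu\Big)^{Km+KL}+o(1).
\end{equation}
As $\nu$ is arbitrary, the theorem follows.
\end{proof}

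We now compare these results with zero-forcing. More generally, call a code \emph{$\Fq$-linear} if its encoder and decoders are $\Fq$-linear maps, of any block length, and decoding is always correct.

\begin{thm}\label{Th_ZF}
Let $2\le L\le m$, and let $\mb F$ be any demand matrix over $\Fq$ that does not depend on $\mb H$. If $K-m>m/L$, then with probability at least $1-K/q$ every $\Fq$-linear code has $T\ge m/L+1/(KL)$.
\end{thm}

\begin{proof}
Let $S$ be minimal with $|S|>(1+1/L)\rk(S)$, which is equivalent to $\sigma(S)<\rk(S)/L$. Its proper subsets have nonnegative slack. By Lemma~\ref{Lem_Dim}(b), $L\dim V_S(\mb H)<\rk(S)$ with the stated probability. The columns of all matrices $\diag(\boldsymbol\alpha)\mb H_S$ with $\boldsymbol\alpha\in V_S(\mb H)$ then span a space $\mc J$ of dimension less than $\rk(S)$.

The codewords form a subspace of codimension $\Delta=L\tau-mn$. Write the decoders as $\mb y_k\mapsto\mb y_k\mb A_k$. For a relation $\mb c\in\Fq^S$ and a column $\mb z\in\Fq^n$, the functional $\mb X\mapsto\sum_kc_k\mb h_k\mb X\mb A_k\mb z$ vanishes on the codewords, so it lies in a fixed space of dimension $\Delta$. Suppose $K\Delta<n$. Then some $\mb z\ne0$ makes this functional zero for every $\mb c$ in a basis of the relations. For each time index $i$, the vector $((\mb A_k\mb z)_i)_{k\in S}$ then lies in $V_S(\mb H)$. Hence $\mb F_S\mb U\mb z=(\mb h_k\mb X\mb A_k\mb z)_{k\in S}$ lies in $\mc J$ for every $\mb U$. But these vectors span a space of dimension $\rk(S)$, a contradiction. So $\Delta\ge n/K$.
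\end{proof}

For the demands of Example~\ref{Ex_1}, $\Fq$-linear codes thus need $T\ge8/5$ w.h.p., while $T^*\to3/2$. The following table summarizes the three cases.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Demands & Codes & Largest number of free extra users\\ \hline
Any, independent of $\mb H$ & $\Fq$-linear & at most $m/L$\\ \hline
Fixed over $\Fp$ & Arbitrary & exactly $\lfloor (m-1)/(L-1)\rfloor$\\ \hline
Random over $\Fq$ & Arbitrary & unlimited\\ \hline
\end{tabular}
\end{center}

\section{The Low Memory Regime with Shared Caches}\label{Sec_Cache}

Rows with several sums arise when users share caches, as in \cite{PUE}. Keep the same network, and let the servers hold $N=K$ independent files of unit length. There are $\Lambda$ caches, each holding an arbitrary function of the library of size $M$. Each user reads one cache at no cost. As in \cite{SK}, the caches are filled before the requests are known, the users request distinct files, and the delivery time is the worst case over such requests. On a single link, storing parities across files was used in \cite{TC}, and coded placement for shared caches was studied in \cite{IZY}.

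\begin{thm}\label{Th_Cache}
Suppose $K=N$, $2\le L<N$, the requests are distinct, and each cache serves at least $\ell\ge1$ users. Put $\mu=\min(\ell,N-L)$. For $0\le M\le\mu/\Lambda$, the optimal delivery time converges in probability to
\begin{equation}\label{Eq_Cache}
T=\frac{N-\Lambda M}{L}.
\end{equation}
\end{thm}

\begin{proof}
The $\Lambda$ caches and one transmit block determine all $N$ files, so $LT+\Lambda M\ge N$. At $M=0$, zero-forcing to each set of $L$ users in turn gives $T=N/L$. By memory sharing, it remains to treat $M=\mu/\Lambda$.

Split every file into $\Lambda$ equal sub-files, and let the $N$ rows of $\mb W^i$ be the $i$th sub-files. Draw $\mb P$ uniformly from $\Fq^{\mu\times N}$, and store $\mb P\mb W^i$ in cache $i$. The delivery table has one row for each cache $i$. Pick $\mu$ users of this cache. Let $\mb W_1$ consist of the rows of $\mb W^i$ that they request, and let $\mb W_2$ consist of the other $N-\mu$ rows. The cache holds $\mb P_1\mb W_1+\mb P_2\mb W_2$, where $\mb P_1$ is square and invertible w.h.p. Put $\mb R=\mb P_1^{-1}\mb P_2$. Since
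\begin{equation}
\mb W_1=\mb P_1^{-1}(\mb P\mb W^i)-\mb R\mb W_2,
\end{equation}
each picked user needs one row of $\mb R\mb W_2$. Every other user needs one row of $\mb W_2$.

This is the problem of Section~\ref{Sec_Model} with $m=N-\mu\ge L$. Up to the order of the users, $\mb F$ consists of an identity matrix above the uniform matrix $\mb R$. Multiplying $\mb F$ on the right by a uniform invertible matrix does not change $T^*$. It turns $\mb F$ into a uniform matrix conditioned on its top $m$ rows being independent, an event whose probability tends to one. So Theorem~\ref{Th_Random} applies, and w.h.p.\ the row takes time $(N-\mu)/(L\Lambda)+o(1)$. A union bound over the finitely many rows and request vectors shows that w.h.p.\ one $\mb P$ works for all of them. The total time tends to $(N-\mu)/L$.
\end{proof}

The setting of \cite{SK} is $\Lambda=N$ and $\ell=1$. With one sum per row, the placement reaches only $M=1/\Lambda$, so Theorem~\ref{Th_Cache} extends the optimal segment by the factor $\mu$. If $\mu>(N-\mu)/L$, Theorem~\ref{Th_ZF} shows that w.h.p.\ zero-forcing cannot deliver such a row in the required time. For comparison, when every cache serves exactly $\ell\ge L$ users, the uncoded placement scheme of \cite{PUE} gives
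\begin{equation}
T=\frac1L\Big(N-\frac{\Lambda+1}{2}M\Big)
\end{equation}
in this memory range. The time saved by caching in \eqref{Eq_Cache} is larger by the factor $2\Lambda/(\Lambda+1)$.

\section{Conclusions}\label{Sec_Conc}

For random linear networks over large extension fields with $2\le L\le m$, we have determined which fixed combinations over the prime field can be delivered at the cut-set time: any $j\geq1$ independent relations among the demands must involve more than $jL$ users. Random combinations over the large field face no such limit, and this gives the optimal low memory delivery time with shared caches for $K=N$ and distinct requests.

Some questions remain open. When the condition fails, we have not found the value of $T^*$, and the gap $\delta$ given by our proof is very small. The general schemes need extension degrees that are exponential in $K$, although Example~\ref{Ex_1} shows that small fields can suffice. We have also not treated $L>m$ or the Gaussian channel.

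\end{document}
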